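# How Fast Can the Perceptron Learn Under the Small Gain Condition? Speed Versus Robustness for Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

***Abstract*—The perceptron learning algorithm is a lossless system in feedback with a gain that is set by the step-size. It is robust when this gain stays below $1-\delta$ in magnitude, and it is usually held to be fastest when the gain is zero. This paper studies the best speed compatible with a given margin $\delta$. We assume $M$ weights, an invertible activation function, and independent Gaussian inputs. Their covariance is known and has eigenvalue spread $\kappa$, and its largest eigenvalue is at most a tenth of the trace and within a fixed factor of the average eigenvalue. Speed is measured by the number of noise-free samples needed to reduce the root-mean-square weight error by a factor $\varepsilon$. Zero gain needs order $M\kappa\log(1/\varepsilon)$ samples. The best rule halves the error in order $M(\delta\kappa+\sqrt\kappa)$ samples, and for $\delta\ge\kappa^{-1/2}$ no estimator with the same robustness bound improves on this order. When $\delta$ is below a small multiple of $\kappa^{-1/2}$, the optimal order is $M\sqrt\kappa+M\log(1/\varepsilon)$, so the spread is paid for only once. When $\delta$ is above a large multiple of $\kappa^{-1/2}$ and the covariance has two distinct eigenvalues, it is $\delta M\kappa\log(1/\varepsilon)$. These are results on attainable orders: the rules are costly and the constants are large.**

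***Index Terms*—Convergence speed, eigenvalue spread, feedback structure, normalized LMS, perceptron learning, robustness, small gain theorem.**

## I. Introduction

A perceptron is trained by correcting its weights along each new input, and the designer chooses only the length of the correction. Rupp and Sayed [1], building on [2], gave this choice a system-theoretic meaning. The training recursion is a lossless map closed by a scalar feedback gain, and it is robust if the gain is bounded away from one in magnitude. The error energy falls most in a single step when the gain is zero, so the step-sizes proposed in [1] aim to disconnect the loop.

This leaves a question open. *Among all step-sizes that respect a given small gain margin, how fast is the fastest?*

In the linear case, zero gain is the normalized LMS algorithm, or the randomized Kaczmarz method [3]. Stochastic analyses support this choice [4]–[6], and Wang *et al.* [7] recently proved it to be the fastest in the stable range under a commutativity condition. Momentum improves the count $M\kappa\log(1/\varepsilon)$ to about $M\sqrt\kappa\log(1/\varepsilon)$ [8], [9], but it changes the direction of the update. Step-size schedules that accelerate gradient descent leave the stable range [10]. Over-relaxation within that range gives a square-root gain for cyclic sweeps of specially ordered matrices [11]. Pure reflections followed by averaging are studied in [12], [13].

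Here the update direction is that of [1], the inputs arrive at random, and every step is stable. We allow the step-size to depend on the whole past. Under the Gaussian model of Section II-C, with the largest eigenvalue within a fixed factor of the average, we establish the following for noise-free convergence.

1) With margin $\delta$, the optimal time to halve the error has order $M(\delta\kappa+\sqrt\kappa)$. For $\delta\ge\kappa^{-1/2}$ this order is optimal among all estimators with the same robustness bound.
2) If $\delta\sqrt\kappa$ is small enough, the optimal time to reach accuracy $\varepsilon$ has order $M\sqrt\kappa+M\log(1/\varepsilon)$. The asymptotic rate is then of the same order as for white inputs.
3) If $\delta\sqrt\kappa\ge29$ and the spectrum has two levels, the optimal time has order $\delta M\kappa\log(1/\varepsilon)$. For these spectra, the best asymptotic rate thus changes by a factor of order $\sqrt\kappa$ while $\delta$ changes by a constant factor.
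4) The upper bounds can be met, at the cost of a factor $O(M\log M)$, by step-sizes that depend on the inputs alone. A guarantee then holds with disturbances present as well.

Some of the ideas have precedents. Making one binary choice per random vector in order to control a potential is the method of online vector balancing [14]. The $\sqrt\kappa$ lower bound resembles the optimality proof for quantum search [15]. The critical margin $\kappa^{-1/2}$ is also the scale of the optimal relaxation factor in [11].

### A. Notation

Vectors are boldface, and all are columns except the inputs $\mathbf u_i$. The Euclidean norm is $\|\cdot\|$, logarithms are natural, and $y_\pm=\max(\pm y,0)$.

## II. The Perceptron

### A. The Learning Algorithm

Let $f$ be differentiable and strictly increasing, as the sigmoid is. Given references $d(i)=f[\mathbf u_i\mathbf w]+v(i)$, the algorithm starts from $\mathbf w_{-1}$ and computes

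$$\mathbf w_i=\mathbf w_{i-1}+\mu(i)\mathbf u_i^T\big(d(i)-f[\mathbf u_i\mathbf w_{i-1}]\big).\tag{1}$$

We assume that $d(i)$ lies in the range of $f$, and write

$$\mu(i)=\frac{\alpha(i)}{\|\mathbf u_i\|^2}\,\frac{f^{-1}[d(i)]-\mathbf u_i\mathbf w_{i-1}}{d(i)-f[\mathbf u_i\mathbf w_{i-1}]}.\tag{2}$$

If the last denominator vanishes, no update occurs. The choice $\alpha(i)=1$ is method A of [1] without its threshold. For noise-free data, $1-\alpha(i)$ is exactly the feedback gain of [1], so (2) describes every possible step-size.

Define the weight error after $n$ updates, the normalized input, and the normalized *a priori* error by

$$\mathbf p_n=\mathbf w-\mathbf w_{n-1},\qquad \mathbf x_n=\mathbf u_n^T/\|\mathbf u_n\|,\qquad a(n)=\mathbf x_n^T\mathbf p_n .$$

We refer the disturbance to the output of the linear combiner by setting $\nu(n)=(f^{-1}[d(n)]-\mathbf u_n\mathbf w)/\|\mathbf u_n\|$. Then (1) becomes

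$$\mathbf p_{n+1}=\mathbf p_n-\alpha(n)\big(a(n)+\nu(n)\big)\mathbf x_n.\tag{3}$$

### B. Robustness

A *rule with margin* $\delta\in(0,1]$ chooses $\alpha(n)$ as a measurable function of the data up to time $n$, subject to

$$|1-\alpha(n)|\le1-\delta.\tag{4}$$

Squaring (3) gives the lossless relation of [1],

$$\|\mathbf p_{n+1}\|^2+a(n)^2=\|\mathbf p_n\|^2+\big[(1-\alpha(n))a(n)-\alpha(n)\nu(n)\big]^2 .$$

By convexity, the last term is at most $(1-\delta)a(n)^2+4\nu(n)^2/\delta$. Summing yields a version of the small gain bound of [1].

*Lemma 1:* For every rule with margin $\delta$ and all inputs and disturbances,

$$\|\mathbf p_n\|^2+\delta\sum_{i<n}a(i)^2\le\|\mathbf p_0\|^2+\frac4\delta\sum_{i<n}\nu(i)^2.\tag{5}$$

In particular, $\|\mathbf p_n\|$ never increases when the data are noise-free.

### C. Input Model and Measure of Speed

Throughout, the $\mathbf u_i$ are independent zero-mean Gaussian vectors with known covariance $\mathbf R$, whose eigenvalues are $r_1\ge\dots\ge r_M>0$. Only the directions of the inputs matter, so we normalize $\operatorname{tr}\mathbf R=1$. We assume

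$$r_1\le 1/10,\tag{6}$$

and define the eigenvalue spread $\kappa=r_1/r_M$ and the peak-to-average ratio $\chi=Mr_1\ge1$. Thus $1/r_M=M\kappa/\chi$.

For $0<\varepsilon\le1/2$, let $N(\varepsilon)$ be the least $n$ for which some rule with margin $\delta$ achieves

$$E\|\mathbf p_n\|^2\le\varepsilon^2\|\mathbf p_0\|^2$$

on noise-free data, for every $\mathbf w$.

We need a few moment estimates. Put $\rho=\|\mathbf u\|^2$, so that $E\rho=1$. Concavity and (6) give $\log(1+2tr_j)\ge10r_j\log(1+t/5)$ for $t\ge0$. Hence $Ee^{-t\rho}\le(1+t/5)^{-5}$, and

$$E\rho^{-4}=\frac16\int_0^\infty t^3\,Ee^{-t\rho}\,dt\le\frac{625}{24}<27 .$$

For any vector $\mathbf y$, the Cauchy–Schwarz inequality now gives

$$E(\mathbf x^T\mathbf y)^4\le\sqrt{105\cdot27}\,(\mathbf y^T\mathbf R\mathbf y)^2,\qquad (E|\mathbf u\mathbf y|)^2\le E\rho\;E(\mathbf x^T\mathbf y)^2.$$

Finally, expand $\ell=\mathbf x^T\mathbf R^{-1}\mathbf x$ in the eigenvectors of $\mathbf R$ and apply the triangle inequality in $L^2$. We obtain the following.

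*Lemma 2:* For every $\mathbf y$,

$$\frac2\pi\,\mathbf y^T\mathbf R\mathbf y\le E(\mathbf x^T\mathbf y)^2\le\sqrt{E(\mathbf x^T\mathbf y)^4}\le8\,\mathbf y^T\mathbf R\mathbf y .$$

Moreover, $\sqrt{E\ell^2}\le8M$.

## III. Limits on the Convergence Speed

In this section the data are noise-free and $\mathbf p_0=\mathbf e$, a unit eigenvector for $r_M$.

### A. A Bound for All Robust Estimators

Consider any estimator $\hat{\mathbf w}$ based on $n$ samples, not necessarily of the form (1). Suppose that, for all $\mathbf w$ and all data,

$$\|\mathbf w-\hat{\mathbf w}\|^2\le\|\mathbf w-\mathbf w_{-1}\|^2+\gamma\sum_{i<n}\nu(i)^2.\tag{7}$$

The noise-free data from $\mathbf w_{-1}+\mathbf e$ coincide with the data from $\mathbf w_{-1}$ under the disturbance $\nu(i)=\mathbf x_i^T\mathbf e$. By (7) and Lemma 2,

$$E\|\hat{\mathbf w}-\mathbf w_{-1}\|^2\le8\gamma nr_M.$$

To halve the root-mean-square error, the left side must be at least $1/4$.

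*Lemma 3:* Any estimator satisfying (7) needs $n\ge M\kappa/(32\gamma\chi)$ samples to halve the root-mean-square error for every $\mathbf w$.

By (5), this applies to the perceptron algorithm with $\gamma=4/\delta$.

### B. Two Bounds That Do Not Depend on the Margin

One update changes $\mathbf e^T\mathbf p_i$ by at most $2|a(i)||\mathbf x_i^T\mathbf e|$. Since $\|\mathbf p_i\|\le1$, Lemma 2 bounds the mean of this change by $16\sqrt{r_1r_M}$. Halving the error therefore requires $16n\sqrt{r_1r_M}\ge1/2$.

Next, any step along $\mathbf x$ lowers $\mathbf p^T\mathbf R^{-1}\mathbf p$ by at most $(\mathbf x^T\mathbf R^{-1}\mathbf p)^2/\ell$. The direction of $\mathbf R^{-1/2}\mathbf x$ is uniform, so this quantity has mean $\mathbf p^T\mathbf R^{-1}\mathbf p/M$. Consequently,

$$E\|\mathbf p_n\|^2\ge r_M\,E\,\mathbf p_n^T\mathbf R^{-1}\mathbf p_n\ge(1-1/M)^n\ge e^{-n/(M-1)}.$$

### C. Large Margins

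Suppose that $\delta^2r_k\ge256\pi r_{k+1}$ for some $k$. Let $\boldsymbol\Pi$ project onto the eigenvectors for $r_{k+1},\dots,r_M$, and put

$$F(\mathbf p)=\|\boldsymbol\Pi\mathbf p\|^2-\|(\mathbf I-\boldsymbol\Pi)\mathbf p\|^2=2\|\boldsymbol\Pi\mathbf p\|^2-\|\mathbf p\|^2 .$$

By (4), $\alpha(2-\alpha)\ge\delta$. An update from $\mathbf p$ to $\mathbf p'$ therefore satisfies

$$F(\mathbf p')-F(\mathbf p)\ge\delta a^2-8|a||\mathbf x^T\boldsymbol\Pi\mathbf p|\ge\frac\delta2a^2-\frac{32}\delta(\mathbf x^T\boldsymbol\Pi\mathbf p)^2.$$

Set $\theta=256r_{k+1}/\delta$, so that $\theta\le\delta r_k/\pi<1/2$. By Lemma 2, the conditional mean of the right side is at least

$$\frac{\delta r_k}{\pi}\|(\mathbf I-\boldsymbol\Pi)\mathbf p\|^2-\theta\|\boldsymbol\Pi\mathbf p\|^2\ge-\theta F(\mathbf p).$$

Hence $E\|\mathbf p_n\|^2\ge EF(\mathbf p_n)\ge(1-\theta)^n\ge e^{-2\theta n}$.

When $\delta=1$, the loop is disconnected and no spectral gap is needed. With $\mathbf S=E\mathbf x\mathbf x^T$, Jensen's inequality gives

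$$\mathbf e^TE\mathbf p_n=\mathbf e^T(\mathbf I-\mathbf S)^n\mathbf e\ge(1-8r_M)^n\ge e^{-40nr_M}.$$

We collect these conclusions.

*Theorem 1:* Under the model of Section II-C,

$$N(\varepsilon)\ge\max\left\{\frac{\delta M\kappa}{128\chi},\ \frac{M\sqrt\kappa}{32\chi},\ 2(M-1)\log\frac1\varepsilon\right\}.$$

Moreover,

$$N(\varepsilon)\ge\frac{\delta M\kappa}{256\chi}\log\frac1\varepsilon$$

if $\delta=1$, or if $\mathbf R$ has exactly two distinct eigenvalues and $\delta\ge29/\sqrt\kappa$.

## IV. An Energy Function

For small $\delta$, the choice $\alpha=\delta$ leaves the error almost unchanged, while $\alpha=2-\delta$ almost reflects it. Neither removes much energy. By choosing between them, however, one can move energy from the weakly excited modes to the strongly excited ones. This raises $|a|$, which lengthens the steps and speeds up the transfer. We now construct a function that measures the progress of the transfer.

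Fix $A=10^8$ and put

$$L=2A^2M^2r_1=2A^2M\chi,\qquad B=2\sqrt{L/r_M}=2\sqrt2\,AM\sqrt\kappa .$$

Note that $L\ge M$, $B\ge M$, and $Lr_1\ge1$.

### A. Splitting the Error

Split a nonzero vector as $\mathbf p=\mathbf c+\mathbf q$ with $\|\mathbf c\|<\|\mathbf p\|$, and define

$$W=\|\mathbf p\|^2,\quad Q=\mathbf p^T\mathbf R\mathbf p,\quad G=W-\|\mathbf c\|^2,\quad V=\mathbf q^T\mathbf R^{-1}\mathbf q .$$

We think of $G$ as the energy already transferred. The ratio $V/G$ is small when that energy lies in strong modes.

Let $\phi\in(0,\pi/2]$ be the polar angle of the point $(\|\mathbf c\|,\sqrt G)$. Since $\sin\phi=\sqrt{G/W}$,

$$\phi\le\frac\pi2\sqrt{G/W}.\tag{8}$$

The energy function is

$$\Psi(\mathbf p)=\inf_{\|\mathbf c\|<\|\mathbf p\|}J(\mathbf p,\mathbf c),\qquad J(\mathbf p,\mathbf c)=\frac VG-B\phi .$$

For $\mathbf q=s\mathbf p$ with small $s>0$, we have $V/G=O(s)$ and $\phi\ge\sqrt s$. Thus $\Psi(\mathbf p)<0$. On the other hand, $J\ge-B\phi$, and $\phi\to0$ as $\|\mathbf c\|\to\|\mathbf p\|$. The infimum is therefore attained.

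Suppose that a minimizer has $\mathbf c\ne0$. Setting the gradient of $J$ to zero gives

$$\mathbf q=t\mathbf R\mathbf c,\qquad t=\frac VG+\frac{B\sqrt G}{2\|\mathbf c\|}.$$

It follows that $V=t^2\mathbf c^T\mathbf R\mathbf c\ge B^2r_MG/4=LG$, and hence that $t\ge L$. Also,

$$G=2t\,\mathbf c^T\mathbf R\mathbf c+\|\mathbf q\|^2,\qquad 2\mathbf p^T\mathbf q=G+\|\mathbf q\|^2,$$

and

$$Q=\mathbf c^T\mathbf R\mathbf c+2t\,\mathbf c^T\mathbf R^2\mathbf c+\mathbf q^T\mathbf R\mathbf q\le\frac G{2L}+r_1G\le2r_1G .$$

If instead $\mathbf c=0$, then $\mathbf q=\mathbf p$ and $G=W$, and (9) below is immediate.

*Lemma 4:* We have $-\pi B/2\le\Psi(\mathbf p)<0$. Every minimizer satisfies

$$\|\mathbf q\|^2\le G\le2\mathbf p^T\mathbf q,\qquad Q\le2r_1G,\tag{9}$$

and it satisfies $V\ge LG$ unless $\mathbf c=0$.

From now on, $\mathbf c,\mathbf q,G,V,\phi$ refer to a minimizer at $\mathbf p$.

### B. The Effect of One Update

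Let $\mathbf p'=\mathbf p-\alpha a\mathbf x\neq0$, where $a=\mathbf x^T\mathbf p$ and $0<\alpha<2$. Put $b=\mathbf x^T\mathbf R^{-1}\mathbf q$. We bound $\Psi(\mathbf p')$ in two ways.

First keep $\mathbf c$ fixed. Then $V$ and $G$ become

$$V'=V-2\alpha ab+\alpha^2a^2\ell,\qquad G'=(1-z)G,\qquad z=\alpha(2-\alpha)a^2/G .$$

If $z<1$, concavity of the arctangent gives $\phi'\ge\sqrt{1-z}\,\phi\ge(1-z)\phi$. Because $\Psi(\mathbf p')$ is negative,

$$\Psi(\mathbf p')\le(1-z)J(\mathbf p',\mathbf c)\le\frac{V'}G-B(1-z)^2\phi\le\frac{V'}G-B\phi+2B\phi z .$$

If $z\ge1$, the last expression is positive, so it still bounds $\Psi(\mathbf p')$.

Next let $\mathbf p'=\mathbf p+\mathbf h$ be any nonzero vector, and keep $\mathbf q$ fixed. Then $\mathbf c'=\mathbf c+\mathbf h$, and (9) gives

$$G'=G+2\mathbf h^T\mathbf q\ge(1-z)G,\qquad\text{where now } z=2\|\mathbf h\|/\sqrt G .$$

By (8), $z\phi\le\pi\|\mathbf h\|/\sqrt W$. If $z\ge1$, then $\Psi(\mathbf p')-\Psi(\mathbf p)\le B\phi\le Bz\phi$.

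If $z<1$, then $\phi'$ is at least the polar angle of $(\|\mathbf c\|+\|\mathbf h\|,(1-z)\sqrt G)$. This point lies in the first quadrant, within distance $3\|\mathbf h\|$ of the point $(\|\mathbf c\|,\sqrt G)$, whose modulus is $\sqrt W$. Hence $\phi'\ge\phi-\frac{3\pi}2\|\mathbf h\|/\sqrt W$, and

$$\Psi(\mathbf p')\le(1-z)J(\mathbf p',\mathbf c')\le\frac VG-B(1-z)\phi'\le\Psi(\mathbf p)+\frac{5\pi}2\,\frac{B\|\mathbf h\|}{\sqrt W}.$$

*Lemma 5:* For an update as above,

$$\Psi(\mathbf p')-\Psi(\mathbf p)\le\frac{-2\alpha ab+\alpha^2a^2\ell+2B\phi\,\alpha(2-\alpha)a^2}{G}.\tag{10}$$

For any two nonzero vectors,

$$\Psi(\mathbf p')-\Psi(\mathbf p)\le8B\,\|\mathbf p'-\mathbf p\|/\|\mathbf p\|.\tag{11}$$

In particular, $\Psi$ is continuous away from the origin.

## V. Optimal Choices of Step Sizes

### A. The Rule

Assume for now that $\delta\le1/A$ and that the current error $\mathbf p\ne0$ is known. Both assumptions are removed in Section V-D. Define

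$$T=\begin{cases}AL,&2\pi\delta B\le M,\\ A(L+\delta B^2/M),&\text{otherwise,}\end{cases}\qquad Z(\mathbf p)=\|\mathbf p\|^2e^{\Psi(\mathbf p)/T}.$$

In both cases $T\ge AL$ and $T\ge A\delta B$. The rule is

$$\text{choose }\alpha\in\{\delta,\ \tfrac12,\ 2-\delta\}\text{ to minimize }Z(\mathbf p-\alpha a\mathbf x).\tag{12}$$

All three values satisfy (4), and none makes the error zero.

Let $Y(\alpha)=T\log[Z(\mathbf p')/Z(\mathbf p)]$, and let $Y$ be the smallest of its three values. We must show that $Ee^{Y/T}$ is sufficiently far below one. Since $\log y\le y-1$,

$$Y(\alpha)\le\Psi(\mathbf p')-\Psi(\mathbf p)-T\alpha(2-\alpha)a^2/W.\tag{13}$$

The two extreme steps have the same value of $\alpha(2-\alpha)$, namely $\bar\delta=\delta(2-\delta)\le2\delta$. We claim that

$$\bar\delta\left(\frac{2B\phi}G-\frac TW\right)\le\frac MG.\tag{14}$$

By (8), $2B\phi/G\le\pi B/\sqrt{GW}$. If $2\pi\delta B\le M$, the claim follows from $G\le W$. Otherwise it follows from

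$$\frac{\bar\delta\pi B}{\sqrt{GW}}\le\frac MG+\frac{\bar\delta^2\pi^2B^2}{4MW},\qquad\frac{\bar\delta\pi^2B^2}{4M}\le T .$$

Combining (10), (13), and (14) gives

$$Y(\alpha)\le\frac{-2\alpha ab+\alpha^2a^2\ell+Ma^2}G\qquad\text{for }\alpha\in\{\delta,2-\delta\}.\tag{15}$$

### B. The Short Step Limits the Loss

The step $\alpha=\delta$ moves the error by at most $\delta\|\mathbf p\|$. By (11) and (13), for every input,

$$Y\le Y(\delta)\le8\delta B\le8T/A.\tag{16}$$

Lemma 2 gives $E|ab|\le8\sqrt{QV}$, $Ea^2\ell\le64MQ$, and $Ea^2\le8Q$. Thus (15) yields

$$EY_+\le\frac{16\delta\sqrt{QV}+72MQ}G.\tag{17}$$

Now $e^y\le1+2y$ on $[0,1]$, and $e^{-y}\le1-\frac12\min(y,1)$ for $y\ge0$. In view of (16),

$$Ee^{Y/T}\le1+\frac{2EY_+}T-\frac{E\min(Y_-,T)}{2T}.\tag{18}$$

### C. A Fixed Fraction of the Inputs Gives Progress

The variables $g=\mathbf u\mathbf p/\sqrt Q$ and $g'=\mathbf u\mathbf R^{-1}\mathbf q/\sqrt V$ are jointly Gaussian with unit variances. Their correlation is $\sigma=\mathbf p^T\mathbf q/\sqrt{QV}$, which is positive by (9). Write $g'=\sigma g+\sqrt{1-\sigma^2}\,g''$, with $g''$ standard normal and independent of $g$.

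The event $\{1\le g\le2,\ g''\ge1\}$ has probability greater than $1/50$, and it implies $g'\ge1$. By Markov's inequality and Lemma 2, the events $\{\rho>400\}$ and $\{\ell>160M\}$ each have probability at most $1/400$. Therefore, with probability at least $1/100$,

$$ab\ge\frac{\sqrt{QV}}\rho,\qquad\frac Q\rho\le a^2\le\frac{4Q}\rho,\qquad\rho\le400,\qquad\ell\le160M.\tag{19}$$

By Lemma 4, there are two cases to consider.

*1) Transferring energy: $V\ge LG$.* Put $m=\sqrt{QV}/G$. Since $\sqrt{QV}\ge\mathbf p^T\mathbf q$, (9) gives $m\ge1/2$. It also gives $V\ge LQ/(2r_1)=A^2M^2Q$, that is, $MQ\le\sqrt{QV}/A$. On the event (19), the long step satisfies, by (15),

$$Y(2-\delta)\le\frac{-3\sqrt{QV}+2564MQ}{\rho G}\le-\frac m{200}.$$

Hence $E\min(Y_-,T)\ge\min(m,T)/20000$. From (16), (17), and $\delta\le1/A$, we have $EY_+\le(88/A)\min(m,T)$. Substituting into (18),

$$Ee^{Y/T}\le1-\left(\frac1{40000}-\frac{176}A\right)\frac{\min(m,T)}T\le1-\frac{10^{-5}}T .$$

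*2) Dissipating energy: $\mathbf c=0$ and $V<LW$.* Here $G=W$ and $\mathbf q=\mathbf p$. The Cauchy–Schwarz inequality gives $Q\ge W^2/V>W/L$, and so $\sqrt{QV}\le LQ$. By (17),

$$EY_+\le88LQ/W\le(88/A)\,TQ/W .$$

The step $\alpha=1/2$ gives $W'=W-3a^2/4\ge W/4$. On the event (19), it also gives $V'\le V+40Ma^2$. Using the split $\mathbf c=0$ at $\mathbf p'$,

$$\Psi(\mathbf p')-\Psi(\mathbf p)\le\frac{V'-V}{W'}+\frac VW\,\frac{W-W'}{W'}\le(160M+3L)\frac{a^2}W .$$

By (13), on the same event,

$$Y(1/2)\le\left(163L-\frac{3T}4\right)\frac{a^2}W\le-\frac{Ta^2}{2W}\le-\frac{TQ}{800W}.$$

The last quantity is at most $T$ in magnitude. Substituting into (18),

$$Ee^{Y/T}\le1-\left(\frac1{160000}-\frac{176}A\right)\frac QW\le1-\frac{4\cdot10^{-6}}L\le1-\frac{10^{-5}}T .$$

In either case, $Z$ contracts in conditional mean by the factor $1-10^{-5}/T$. Lemma 4 gives $Z(\mathbf p)\le\|\mathbf p\|^2\le e^{\pi B/(2T)}Z(\mathbf p)$, so we may iterate to obtain the following.

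*Lemma 6:* For $\delta\le1/A$ and noise-free data, the rule (12) achieves

$$E\|\mathbf p_n\|^2\le\exp\left(\frac{\pi B/2-10^{-5}n}T\right)\|\mathbf p_0\|^2.\tag{20}$$

Thus $B$ acts as a delay and $T$ as a time constant. For small margins, only the delay involves $\kappa$.

### D. The Optimal Speed

To run (12) from the data, use $\alpha=1$ for the first $M$ samples. Then solve the $M$ equations $\mathbf u_i\mathbf w^\circ=f^{-1}[d(i)]$, which almost surely have a unique solution. From then on, apply (12) with $\mathbf w^\circ-\mathbf w_{n-1}$ in place of $\mathbf p$, taking $\alpha=1$ if this vector vanishes.

On noise-free data, $\mathbf w^\circ=\mathbf w$, and (20) applies. On noisy data, $\mathbf w^\circ$ may be arbitrarily wrong. It affects only the choice among three admissible step-sizes, so (5) remains valid. By Lemma 3, simply reporting $\mathbf w^\circ$ would violate (7) whenever $\kappa>32\gamma\chi$.

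By (20), accuracy $\varepsilon$ is reached after at most

$$M+\big\lceil10^5\big(\pi B/2+2T\log(1/\varepsilon)\big)\big\rceil$$

samples. We have $B=O(M\sqrt\kappa)$ and $T=O(M\chi+\delta M\kappa)$. If $\delta\le1/(20A\sqrt\kappa)$, then $2\pi\delta B\le M$ and $T=O(M\chi)$.

It remains to treat $\delta>1/A$. Here we use $\alpha=1$ throughout. Lemma 2 gives $E\|\mathbf p_n\|^2\le(1-2r_M/\pi)^n\|\mathbf p_0\|^2$, so $O(\delta M\kappa\log(1/\varepsilon))$ samples suffice. This proves the main upper bound.

*Theorem 2:* There is an absolute constant $K$ such that, under the model of Section II-C,

$$N(\varepsilon)\le KM\left[\sqrt\kappa+(\chi+\delta\kappa)\log\frac1\varepsilon\right]$$

for every $\delta\in(0,1]$. If $\delta\le1/(K\sqrt\kappa)$, then

$$N(\varepsilon)\le KM\left[\sqrt\kappa+\chi\log\frac1\varepsilon\right].$$

Theorems 1 and 2 together give the following orders, with constants that depend only on $\chi$.

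| Conditions | Order of $N(\varepsilon)$ |
|---|---|
| Disconnected loop, $\delta=1$ | $M\kappa\log(1/\varepsilon)$ |
| Any $\delta$, with $\varepsilon=1/2$ | $M(\delta\kappa+\sqrt\kappa)$ |
| $\delta\ge29/\sqrt\kappa$, two distinct eigenvalues | $\delta M\kappa\log(1/\varepsilon)$ |
| $\delta\le1/(K\sqrt\kappa)$ | $M\sqrt\kappa+M\log(1/\varepsilon)$ |

For $\delta\ge\kappa^{-1/2}$, the second row matches Lemma 3 with $\gamma=4/\delta$. In that range, no estimator that satisfies (7) with this $\gamma$ halves the error faster by more than a factor depending on $\chi$.

## VI. Step Sizes That Depend on the Inputs Only

The preceding rule derives its speed from a side calculation that is exact only without noise. This can be avoided. Define the transition matrices

$$\boldsymbol\Phi_0=\mathbf I,\qquad\boldsymbol\Phi_{n+1}=\big(\mathbf I-\alpha(n)\mathbf x_n\mathbf x_n^T\big)\boldsymbol\Phi_n .$$

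Each column obeys the noise-free recursion (3), and each can be computed without seeing any reference value.

Divide time into $M$ blocks, each long enough for (20) to give accuracy $\varepsilon/\sqrt M$. During the $j$th block, apply (12) to the $j$th column of $\boldsymbol\Phi_n$. If $\delta>1/A$, use $\alpha=1$ instead, with the block length given by its rate in Section V-D. No column ever increases in norm, so at the end the Frobenius norm satisfies $E\|\boldsymbol\Phi_n\|_F^2\le\varepsilon^2$.

The $\alpha(n)$ now depend only on the inputs, so (3) is linear in $(\mathbf p_0,\nu)$. The response to $\mathbf p_0$ is $\boldsymbol\Phi_n\mathbf p_0$, and the response to $\nu$ is bounded by Lemma 1.

*Theorem 3:* Under the model of Section II-C, there is an absolute constant $K$ with the following property. For each $\delta\in(0,1]$ and $0<\varepsilon\le1/2$, there are a rule with margin $\delta$, whose $\alpha(i)$ depend only on the inputs, and a time

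$$n\le KM^2\left[\sqrt\kappa+(\chi+\delta\kappa)\log\frac{\sqrt M}\varepsilon\right]$$

such that, for every $\mathbf w$ and arbitrary disturbances,

$$\sqrt{E\|\mathbf p_n\|^2}\le\varepsilon\|\mathbf p_0\|+\sqrt{\frac4\delta\,E\sum_{i<n}\nu(i)^2}.$$

If $\delta\le1/(K\sqrt\kappa)$, the term $\delta\kappa$ can be omitted.

For fixed $M$, these rules attain every order in the table.

## VII. Concluding Remarks

Disconnecting the feedback loop is best for a single step, but it can be slower than the best robust rule by an unbounded factor. The fast rule uses nearly lossless steps to turn the error toward the strongly excited modes, and keeps it there while dissipating it. For bounded $\chi$, the small gain margin determines how much this can achieve: the speed-up in halving time has order $\min(1/\delta,\sqrt\kappa)$.

The rules require $\mathbf R$ and a minimization at every step, and we have made no attempt to reduce the constants. They are not proposed as competitors in cost to normalized LMS or momentum methods.

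Several cases remain open. When $\chi$ is large, the bounds behind the table differ by a factor of order $\chi$. For large margins and spectra without a gap, we have not determined the dependence on $\varepsilon$. We also do not know the best dependence on $M$ in Theorem 3. Finally, the analysis uses independent Gaussian inputs, so it does not cover the bipolar patterns or the output feedback networks considered in [1].
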